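# The Worst-Case Gap to the Mutual Information Converse in Noisy Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive group testing with $k=\Theta(p^\theta)$ defectives among $p$ items, where each outcome depends on the number of defectives in the test through a fixed channel. The mutual information converse for this problem is tight for some channels and loose for others. We determine how loose it can be: the supremum over channels of the ratio of the optimal number of tests to the converse is exactly $(1+\sqrt\theta)/(1-\sqrt\theta)$. First, we show that an i.i.d. matrix with an explicit parameter comes within this factor for every channel. Second, we give channels for which no matrix does appreciably better. The same number is also the largest possible saving from mixing pools of different sizes. The main tool is a logarithmic Sobolev inequality for the Poisson law. The usual inequality is false for this law, but we show that it holds, with the Gaussian constant, once the intensity on the right-hand side is raised by $1/6$.

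## I. Introduction

In group testing, a few defective items are to be located in a large population by testing pools of items. The number of tests required is now known very precisely for a handful of observation models. This paper is about what can be said for all of them at once.

There are $p$ items, and the defective set $S$ is uniform over the subsets of size $k=\Theta(p^\theta)$, with $\theta\in(0,1)$ fixed. The $n$ tests are the rows of a matrix $\mathbf X\in\{0,1\}^{n\times p}$ chosen in advance. Test $i$ contains $V^{(i)}=\sum_{j\in S}X_{ij}$ defectives. Given $S$, the outcomes are independent, with
$$\mathbb P[Y^{(i)}=y\mid S]=W(y|V^{(i)}).\tag{1}$$
We write $P_{\rm e}(\mathbf X)$ for the probability that the best decoder fails to output $S$ exactly.

By a *channel* we mean a family of distributions $W_v=W(\cdot|v)$, $v=0,1,2,\dots$, on a finite set $\mathcal Y$. We require that the family does not depend on $p$, is not constant in $v$, and converges as $v\to\infty$. This covers noiseless tests, binary noise, dilution, thresholds with or without a stochastic gap, and saturating counts. Neither monotonicity nor positivity is assumed.

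Let $I(\nu)$ be the mutual information of $W$ under a $\mathrm{Poisson}(\nu)$ input. It is continuous and vanishes at $0$ and at $\infty$, so we can define
$$C=\max_{\nu>0}I(\nu),\qquad n_0=\frac{k\log\frac pk}{C}.\tag{2}$$
Scarlett and Cevher [1], building on Malyutov [2], gave converse bounds for arbitrary matrices under (1). The basic one states that $P_{\rm e}\to0$ requires $n\ge n_0(1-o(1))$.

We define the *gap* $G(W,\theta)$ as the infimum of all $c$ for which some sequence of matrices with $n\le cn_0$ has $P_{\rm e}\to0$. A matrix is *balanced* if its largest row weight is at most twice its smallest, and $G_{\rm bal}(W,\theta)$ is the same infimum over balanced matrices. Our question is how large $G$ can be as the channel varies. The closest earlier results are the following.

- For bounded $k$, the mutual information bound is tight [2], [3]. For noiseless tests and symmetric noise, it is also tight when $\theta$ is small enough [4].
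- For noiseless tests, $G=\max\{1,\frac{\theta}{(1-\theta)\log2}\}$ [5].
- Exact thresholds for particular random designs are known for binary noise [6], [7] and for threshold tests [8], [9]. A converse for threshold tests over a wider class of designs is given in [10]. Each of these analyses is specific to its model.
- Cheng, Jaggi and Zhou [11] treat binary outputs with a monotone response, which may depend on $k$. Their bounds match up to constant factors when the response is bounded away from $0$ and $1$.

These results do not show that $\sup_WG(W,\theta)$ is finite. The difficulty is that errors involving a single item are governed by a Hellinger-type quantity, whereas $C$ is a relative entropy. At a fixed pool size, the ratio of the second to the first is unbounded over channels.

### A. Contributions

We prove that, for every $\theta\in(0,1)$,
$$\sup_WG(W,\theta)=\sup_W\frac{G_{\rm bal}(W,\theta)}{G(W,\theta)}=\Gamma(\theta),\tag{3}$$
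where
$$\Gamma(\theta):=\frac{1+\sqrt\theta}{1-\sqrt\theta}.\tag{4}$$
For example, when $k=p^{1/4}$, three times the converse is enough for every channel, and three cannot be replaced by a smaller number.

The upper bound (Theorem 2) rests on a functional inequality for the Poisson law (Theorem 1), which to our knowledge is new. The lower bound rests on a converse for arbitrary matrices (Theorem 3). Theorem 4 combines them. It also shows that the min–max threshold that [1] took as its target is not a valid converse in general.

Note that $\Gamma(\theta)=(1+\sqrt\theta)^2/(1-\theta)$. The numerator is familiar from exact support recovery in Gaussian models [12]. Informally, (3) says that no channel is worse than the Gaussian limit.

### B. Notation

Logarithms are natural, and $[x]^+=\max\{x,0\}$. The $\mathrm{Poisson}(\nu)$ mass function is $\pi_\nu$. A subscript $\nu$ on $\mathbb E$, $\mathrm{Var}$ or $\mathrm{Ent}$ means that $V\sim\pi_\nu$. Here $\mathrm{Ent}[Z]=\mathbb E[Z\log Z]-\mathbb E[Z]\log\mathbb E[Z]$, so that $I(\nu)=\sum_y\mathrm{Ent}_\nu[W(y|V)]$.

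For $r\in(0,1)$ we set
$$\phi_r(u)=\frac{1-r+ru-u^r}{r(1-r)},\qquad \phi_1(u)=u\log u-u+1.\tag{5}$$
For all $r\in(0,1]$ we have $\phi_r(1)=\phi_r'(1)=0$ and $\phi_r''(u)=u^{r-2}$. We also write
$$\Psi_r(a,b)=a\,\phi_r(b/a),\qquad B_r(\mu,\lambda)=\phi_r(\mu)-\phi_r(\lambda)-\phi_r'(\lambda)(\mu-\lambda).$$
Both are non-negative. For $r<1$, $\Psi_r$ is extended to $a=0$ by continuity.

## II. A Logarithmic Sobolev Inequality for Poisson Inputs

The following inequality compares the two quantities mentioned in the introduction, at slightly different pool sizes.

**Theorem 1.** *Let $s\in[\frac12,1)$, $h=\frac{1-s}3$ and $\nu\ge\frac13$. Every bounded $f:\{0,1,\dots\}\to[0,\infty)$ satisfies*
$$\mathrm{Ent}_\nu[f(V)]\le(\nu+h)\,\mathbb E_{\nu+h}\big[\Psi_s\big(f(V),f(V+1)\big)\big].\tag{6}$$

**Remark 1.** For $s=\frac12$ and $f=g^2$, the theorem reads
$$\mathrm{Ent}_\nu[g(V)^2]\le2\big(\nu+\tfrac16\big)\,\mathbb E_{\nu+1/6}\big[(g(V+1)-g(V))^2\big].$$
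This has the form and the constant of Gross's Gaussian inequality [13]. Without the shift, it fails for every finite constant [14]. The known substitutes modify the right-hand side [14], [15] or restrict the class of functions [16]. Wu's inequality [15] is the case $s=1$, $h=0$ of (6).

**Remark 2.** No other constant shift works for all large $\nu$. Taking (truncations of) $f(v)=u^v$ and letting $\nu\to\infty$ in (6) gives $\phi_1(u)\le e^{h(u-1)}\phi_s(u)$. Since $\phi_1(u)/\phi_s(u)=1+\frac{1-s}3(u-1)+O((u-1)^2)$, letting $u\to1$ from both sides forces $h=\frac{1-s}3$.

*Proof of Theorem 1.* Adding a small constant to $f$ and passing to the limit, we may assume that $f$ lies between two positive constants. This justifies the termwise differentiations below.

*Step 1 (Interpolation):* We use the standard interpolation along a Poisson process; see [17], and [18] for its use in bounding the deficit in Wu's inequality. For $t\in[0,\nu]$, define
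$$F_t(v)=\mathbb E_{\nu-t}[f(v+V)],\qquad \lambda=\frac{F_t(v+1)}{F_t(v)},\qquad \mu=\frac{F_t(v+2)}{F_t(v+1)}.$$
For a function $g$ of $(\lambda,\mu)$, write $\langle g\rangle_t=\sum_v\pi_t(v)F_t(v)g(\lambda,\mu)$, and let $K_r(t)=\langle\phi_r(\lambda)\rangle_t$. We have $\partial_tF_t(v)=F_t(v)-F_t(v+1)$, and
$$\frac{d}{dt}\mathbb E_t[A_t(V)]=\mathbb E_t\big[\partial_tA_t(V)+A_t(V+1)-A_t(V)\big].\tag{7}$$
Applying (7) to $A_t=F_t\log F_t$ and to $A_t=F_t\,\phi_r(\lambda)$ gives, respectively,
$$\mathrm{Ent}_\nu[f]=\int_0^\nu K_1(t)\,dt,\qquad K_r'(t)=\langle\lambda B_r(\mu,\lambda)\rangle_t\ge0.\tag{8}$$
The function $K_s^+(t)=\langle\lambda\phi_s(\mu)\rangle_t$ is $K_s$ computed for $f(\cdot+1)$, so it is also non-decreasing. Put $L=(1-h)K_s+hK_s^+$.

*Step 2 (Reweighting in Time):* Let $x=t/\nu$. Integrating the derivatives of $\nu x(1-x)K_1$ and of $\nu x^2L$ over $[0,\nu]$, we obtain
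$$\mathrm{Ent}_\nu[f]=\int_0^\nu\big(2xK_1-\nu x(1-x)K_1'\big)\,dt,\tag{9}$$
$$\nu L(\nu)\ge\int_0^\nu\big(2xL+\nu x^2(1-h)K_s'\big)\,dt.\tag{10}$$
Define $\kappa,\beta,\gamma>0$ by
$$\kappa=\frac{h(1-h)}\nu,\qquad \beta=\frac{(1-h)^2}\nu,\qquad \frac1\gamma=\frac\nu{2h}\min\{1,(1+\kappa)(1-h)\},$$
and note that $(1+\kappa)(1-h)=1-h+h\beta$. We multiply (10) by $1+\kappa$, subtract (9), and use (8). This gives
$$(1+\kappa)\nu L(\nu)-\mathrm{Ent}_\nu[f]\ge\int_0^\nu2x\,\big\langle R(\lambda,\mu)-\phi_1(\lambda)\big\rangle_t\,dt,\tag{11}$$
where
$$R(\lambda,\mu)=(1-h+h\beta)\phi_s(\lambda)+h\lambda\Big(\phi_s(\mu)+\frac1\gamma\min\{B_1(\mu,\lambda),B_s(\mu,\lambda)\}\Big).$$

*Step 3 (A Scalar Inequality):* Appendix A shows that
$$\frac1\gamma\ge\frac1\beta+\frac12\quad\Longrightarrow\quad R(\lambda,\mu)\ge\phi_1(\lambda)\ \text{ for all }\lambda,\mu>0.\tag{12}$$
The hypothesis of (12) holds here. Indeed, $h\le\frac16$ and $\nu\ge\frac13$ give
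$$\frac1\gamma\ge\min\Big\{3\nu,\ \frac52\nu+\frac{25}{72}\Big\}\ge\frac{36}{25}\nu+\frac12\ge\frac1\beta+\frac12.$$
Hence the right-hand side of (11) is non-negative. Setting $z=h/\nu$ and using $\pi_\nu(v-1)=\pi_\nu(v)v/\nu$ to evaluate $L(\nu)$, we get
$$\mathrm{Ent}_\nu[f]\le\nu\sum_v\pi_\nu(v)\,(1+z-hz)(1-h+zv)\,\Psi_s(f(v),f(v+1)).\tag{13}$$

*Step 4 (Passing to the Shifted Law):* Since $(\nu+h)\pi_{\nu+h}(v)=\nu\pi_\nu(v)(1+z)^{v+1}e^{-h}$, it remains to check that
$$(1+z-hz)(1-h+zv)\le(1+z)^{v+1}e^{-h}.\tag{14}$$
For $v=0$ this is clear. For $v\ge1$, apply $\log a\le\log(1+z)+\frac{a-1-z}{1+z}$ to both factors on the left. The logarithm of their product is then at most
$$2\log(1+z)-h+(v-1)\frac z{1+z}.$$
As $\frac z{1+z}\le\log(1+z)$, this proves (14). ∎

## III. Achievability for General Noise

From here on, we fix
$$s=\frac1{1+\sqrt\theta},\qquad h=\frac{1-s}3=\frac{\sqrt\theta}{3(1+\sqrt\theta)}.\tag{15}$$
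Appendix B shows that, for every channel,
$$I'(\nu)\ge0\quad\text{for }0<\nu\le\tfrac13.\tag{16}$$
We may therefore fix a maximizer $\nu^*\ge\frac13$ of $I$.

**Theorem 2.** *Let $W$ be any channel, and let $\mathbf X$ have i.i.d. $\mathrm{Bernoulli}\big(\frac{\nu^*+h}k\big)$ entries. For any $\eta>0$, we have $\mathbb E[P_{\rm e}(\mathbf X)]\to0$ whenever*
$$n\ge\Gamma(\theta)\,n_0\,(1+\eta).\tag{17}$$

**Remark 3.** In words, one starts from the pool size that maximizes the mutual information and raises the expected number of defectives per pool by $h$. This increment is the same for every channel.

*Proof of Theorem 2.* Define
$$J(\nu)=\nu\,\mathbb E_\nu\Big[\sum_y\Psi_s\big(W(y|V),W(y|V+1)\big)\Big]=\frac{\nu\,\mathbb E_\nu[1-g_s(V)]}{s(1-s)},$$
where $g_r(v)=\sum_yW(y|v)^{1-r}W(y|v+1)^r$.

Steps 1–3 treat two pool sizes at once, as Section V will need this. Fix $c_m\ge0$ and $\nu_m>0$ for $m=1,2$. Let $\mathbf X$ have independent entries, with $n_m=\lceil c_mk\log p\rceil$ rows whose entries are $\mathrm{Bernoulli}(\nu_m/k)$. We show that $\mathbb E[P_{\rm e}]\to0$ if
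$$\sum_mc_mI(\nu_m)>1-\theta\qquad\text{and}\qquad\sum_mc_mJ(\nu_m)>(1+\sqrt\theta)^2.\tag{18}$$

*Step 1 (Gallager's Bound):* We follow [3], which adapts the method of [19]. Let $P_\ell$ be the probability that some $k$-set missing exactly $\ell$ elements of $S$ has likelihood at least that of $S$. For $\rho\in(0,1]$ and $r=\frac1{1+\rho}$, we have
$$P_\ell\le\binom k\ell\binom{p}{\ell}^{\rho}\prod_mZ_m^{\,n_m},\qquad Z_m=\mathbb E\sum_y\Big(\mathbb E\big[W(y|V_{\rm eq}+V_{\rm dif})^r\,\big|\,V_{\rm eq}\big]\Big)^{1/r}.\tag{19}$$
Here $V_{\rm eq}$ and $V_{\rm dif}$ are independent binomials with $k-\ell$ and $\ell$ trials and parameter $\nu_m/k$.

To see this, fix the $k-\ell$ retained defectives, and condition on the outcomes and on the columns indexed by $S$. Bound the probability of each competitor by the $r$-th moment of its likelihood ratio. Sum over the competitors, raise the sum to the power $\rho$, and average, using $1-r\rho=r$. A union bound over the retained set gives (19).

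*Step 2 (Small $\ell$):* Let $\ell\le\delta k$, and take $r=s$, so that $\rho=\sqrt\theta$. With $q=\ell\nu_m/k$, the variable $V_{\rm dif}$ equals $0$ with probability $1-q+O(q^2)$ and equals $1$ with probability $q+O(q^2)$. The derivative of $u\mapsto u^{1/s}$ is $\rho$-Hölder on $[0,1]$. Hence, uniformly in $v$, the sum over $y$ in (19) at $V_{\rm eq}=v$ equals
$$1-\frac qs\big(1-g_s(v)\big)+O(q^{1+\rho}).$$
The law of $V_{\rm eq}$ is within $O(\delta+1/k)$ of $\pi_{\nu_m}$ in total variation, so
$$Z_m\le1-\frac\ell k\big((1-s)J(\nu_m)-O(\delta^\rho)-o(1)\big).$$
The binomial coefficients in (19) contribute at most $p^{\ell(\theta+\sqrt\theta+o(1))}$, and $\theta+\sqrt\theta=(1-s)(1+\sqrt\theta)^2$. By the second condition in (18), we can fix $\delta>0$ so that $P_\ell\le p^{-\Omega(\ell)}$ uniformly in $\ell\le\delta k$.

*Step 3 (Large $\ell$):* Let $\ell>\delta k$. Appendix C shows that every random variable $Z\in[0,1]$ satisfies
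$$\big(\mathbb E[Z^r]\big)^{1/r}\le\mathbb E[Z]-\rho\,\mathrm{Ent}[Z]+\tfrac32\rho^2.\tag{20}$$
Thus $Z_m\le1-\rho I_\ell+\frac32|\mathcal Y|\rho^2$, where $I_\ell=I(V_{\rm dif};Y|V_{\rm eq})$.

Let $X_1,\dots,X_k$ be the entries of a row at the defective items. By independence and symmetry, $I(X_j;Y|X_1,\dots,X_{j-1})$ is non-decreasing in $j$. Since $I_\ell$ is the sum of the last $\ell$ of these terms,
$$I_\ell\ge\frac\ell kI_k=\frac\ell k\big(I(\nu_m)+o(1)\big).$$
Substituting into (19) gives
$$\log P_\ell\le k\log2+\rho\,\ell\log p\,\Big(1-\theta-\sum_mc_mI(\nu_m)+O(\rho/\delta)+o(1)\Big).$$
By the first condition in (18), a small fixed $\rho$ makes this $-\Omega(k\log p)$. Together with Step 2, this shows that $\sum_\ell P_\ell\to0$.

*Step 4 (Choice of the Pool Size):* Take $c_2=0$ and $\nu_1=\nu^*+h$. Applying Theorem 1 to each function $W(y|\cdot)$ and summing over $y$ gives
$$J(\nu^*+h)\ge I(\nu^*)=C.$$
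Next, $\pi_{\nu^*+h}\ge e^{-h}\pi_{\nu^*}$ pointwise, and $I(\nu)=\min_Q\mathbb E_\nu[D(W_V\|Q)]$. Therefore
$$I(\nu^*+h)\ge e^{-h}C\ge(2s-1)\,C=\frac{C}{\Gamma(\theta)}.$$
Both conditions in (18) thus hold once $c_1>(1+\sqrt\theta)^2/C$. Since $\Gamma(\theta)n_0=(1+o(1))(1+\sqrt\theta)^2k\log p/C$, the theorem follows. ∎

## IV. Converse for Arbitrary Matrices

Our converse, like those of [1], depends on the matrix only through its row weights. If row $i$ has weight $m_i$, we write $\nu_i=km_i/p$. For a channel with positive entries, define
$$d(v)=\sup_{0<r<1}\frac{-\log g_r(v)}{r(1-r)},\qquad\bar J(\nu)=\nu\,\mathbb E_\nu[d(V)].\tag{21}$$

**Theorem 3.** *Consider any sequence of matrices with $n=O(k\log p)$ and $P_{\rm e}\to0$. For every channel,*
$$\sum_{i=1}^nI(\nu_i)\ge(1-\theta-o(1))\,k\log p.\tag{22}$$
*If the entries of $W$ are positive and $W_v=W_{v_0}$ for all $v\ge v_0$, then also*
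$$\sum_{i=1}^n\bar J(\nu_i)\ge\big((1+\sqrt\theta)^2-o(1)\big)\,k\log p.\tag{23}$$

**Remark 4.** The bound (22) is the case $\ell=k$ of [1], and we include its short proof. The case $\ell=1$ of [1] corresponds to (23) with $D(W_{v+1}\|W_v)$ in place of $d(v)$ and with $1$ in place of $(1+\sqrt\theta)^2$. We always have $D(W_{v+1}\|W_v)\le d(v)$, and the two agree to first order for very noisy channels. For such channels, (23) gains the factor $(1+\sqrt\theta)^2$.

*Proof of Theorem 3.*

*Step 1 (Poisson Approximation and Fano's Inequality):* For any convergent sequence $a(v)$,
$$\max_i\big|\mathbb E[a(V^{(i)})]-\mathbb E_{\nu_i}[a(V)]\big|\to0.\tag{24}$$
Indeed, $V^{(i)}$ is hypergeometric, so its law is within $\frac{k-1}{p-1}$ of $\mathrm{Binomial}(k,\nu_i/k)$ in total variation [20]. That binomial law is within $\nu_i^2/k$ of $\pi_{\nu_i}$, which handles $\nu_i\le M$. For $\nu_i>M$, both $V^{(i)}$ and $V$ have variance at most their mean, so each exceeds $M/2$ with probability at least $1-4/M$. Letting $M\to\infty$ proves (24).

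Applying (24) to $W(y|v)$ and to $H(W_v)$ shows that $I(V^{(i)};Y^{(i)})=I(\nu_i)+o(1)$ uniformly in $i$. Fano's inequality and $I(S;\mathbf Y)\le\sum_iI(V^{(i)};Y^{(i)})$ then give (22).

For (23), suppose that $\sum_i\bar J(\nu_i)\le(1-\eta)(1+\sqrt\theta)^2k\log p$ along a subsequence, with $\eta\in(0,1)$. We show that $P_{\rm e}\ge\eta/2-o(1)$ along it.

*Step 2 (One Weakly Supported Defective Causes an Error):* Let $P(\mathbf y|T)$ be the law of the outcomes when the defective set is $T$, of any size. For $j\in S$, define
$$L_j=\log\frac{P(\mathbf Y|S)}{P(\mathbf Y|S\setminus\{j\})}.$$
Let $\epsilon=\min\{\eta\theta/8,(1-\theta)/2\}$ and $\tau=(1-\theta-\epsilon)\log p$. A counting argument in the style of [21] shows that any decoder $\hat S$ satisfies
$$\mathbb P\Big[\hat S=S,\ \min_{j\in S}L_j\le\tau\Big]\le\frac{e^\tau}{\binom pk}\sum_{\mathbf y}\sum_{j\in\hat S(\mathbf y)}P\big(\mathbf y\,|\,\hat S(\mathbf y)\setminus\{j\}\big)\le e^\tau\frac{\binom p{k-1}}{\binom pk}.\tag{25}$$
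The last step bounds the inner sum by the sum over all sets of size $k-1$. The right-hand side is $O(p^{-\epsilon})$, so it suffices to show that $\min_jL_j\le\tau$ with probability at least $\eta/2-o(1)$.

*Step 3 (Many Independent Candidates):* Given $S$, the variable $L_j$ depends only on the outcomes of the tests in
$$A_j=\{i:X_{ij}=1,\ V^{(i)}\le v_0\}.$$
Let $\Lambda_j=\sum_{i\in A_j}d(V^{(i)}-1)$. Then $\sum_{j\in S}\Lambda_j=\sum_iV^{(i)}d(V^{(i)}-1)$, and by (24) this sum has mean $\sum_i\bar J(\nu_i)+o(n)$.

By Markov's inequality, with probability at least $\eta/2-o(1)$ the average of the $\Lambda_j$ is at most $(1-\frac\eta2)(1+\sqrt\theta)^2\log p$. Fix such an $S$. At least $\eta k/4$ defectives then satisfy
$$\Lambda_j\le\big(1-\tfrac\eta4\big)(1+\sqrt\theta)^2\log p.\tag{26}$$
Since $\sum_j|A_j|\le v_0n$, at least $\eta k/8$ of them also have $|A_j|\le8v_0n/(\eta k)=O(\log p)$. Each $A_j$ meets at most $v_0|A_j|$ of the others. A greedy selection therefore leaves $\Omega(k/\log p)$ such defectives with pairwise disjoint sets $A_j$, and their $L_j$ are independent given $S$. A selection of items with disjoint neighborhoods is also used in [5].

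*Step 4 (Change of Measure):* Fix a selected $j$. We use the tilting argument of [22], conditionally on $S$. The function $\psi(r)=-\log\mathbb E[e^{-rL_j}]$ is concave and vanishes at $0$ and $1$. By (21), $\psi(r)\le r(1-r)\Lambda_j$. Under the law tilted by $e^{-rL_j}$, the variable $L_j$ has mean $\psi'(r)$ and variance $O(\log p)$, uniformly in $r\in[0,1]$.

Let $\tau'=\tau-(\log p)^{2/3}$. If $\psi'(0)\le\tau'$, Chebyshev's inequality gives $\mathbb P[L_j\le\tau]\ge\frac12$. Otherwise, since $\psi'(1)\le0<\tau'$, some $r\in(0,1)$ has $\psi'(r)=\tau'$. Chebyshev's inequality under the tilted law then gives
$$\mathbb P[L_j\le\tau]\ge\tfrac12\exp\big(r\tau-\psi(r)-2(\log p)^{2/3}\big).$$
Now use (26) and the identity
$$r(1-r)(1+\sqrt\theta)^2-r(1-\theta)=\theta-\big(r(1+\sqrt\theta)-\sqrt\theta\big)^2.$$
They yield $\psi(r)-r\tau\le\big((1-\frac\eta4)\theta+\epsilon\big)\log p$.

In both cases, $\mathbb P[L_j\le\tau]\ge p^{-\theta+\eta\theta/8-o(1)}$. We have $p^{\theta-o(1)}$ independent candidates, so one of them has $L_j\le\tau$ with probability tending to one. ∎

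## V. The Worst-Case Gap

We can now prove (3).

**Theorem 4.** *Fix $\theta\in(0,1)$ and $\eta>0$.*

1. *Every channel satisfies $1\le G\le G_{\rm bal}\le\Gamma(\theta)$.*
2. *Some channel has $G\ge\Gamma(\theta)-\eta$.*
3. *Some channel has $G\le1+\eta$ and $G_{\rm bal}\ge\Gamma(\theta)-\eta$. Two Bernoulli parameters suffice for the bound on $G$.*

*In parts 2 and 3, the output can be taken binary, with $W(1|v)$ non-decreasing and eventually constant.*

*Proof of Theorem 4.*

*Step 1 (Part 1):* The bound $G\ge1$ follows from (22). In Theorem 2, the row weights have mean $\Theta(p^{1-\theta})$, so the matrix is balanced with probability tending to one. Some balanced realization therefore has $P_{\rm e}\to0$.

*Step 2 (Very Noisy Channels):* For an eventually constant function $f$, let $W(1|v)=\frac12+\varepsilon f(v)$, and define
$$\mathcal E_\nu(f)=\nu\,\mathbb E_\nu\big[(f(V+1)-f(V))^2\big].$$
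We have $\phi_r(u)=\frac12(u-1)^2(1+O(|u-1|))$ near $u=1$, uniformly in $r\in(0,1]$. Hence, as $\varepsilon\to0$ with $f$ fixed,
$$I(\nu)\sim2\varepsilon^2\,\mathrm{Var}_\nu[f],\qquad J(\nu)\sim\bar J(\nu)\sim2\varepsilon^2\,\mathcal E_\nu(f),\tag{27}$$
with relative errors $O(\varepsilon)$ uniformly in $\nu$.

*Step 3 (Part 2):* Fix a small $\delta>0$, and take
$$f(v)=\sum_{u=1}^{\min\{v,T\}}u^{-1/2}.$$
Since $\nu\pi_\nu(v)/(v+1)=\pi_\nu(v+1)$, we have $\mathcal E_\nu(f)\le1$ for every $\nu$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}_\nu[f]\ge\frac{\mathrm{Cov}_\nu[V,f(V)]^2}\nu=\nu\Big(\mathbb E_\nu\big[(V+1)^{-1/2}\mathbf 1\{V<T\}\big]\Big)^2.$$
At $\nu=T/2$, the right-hand side has limit inferior at least $1$ as $T\to\infty$, by the law of large numbers. Fix $T$ with $\mathrm{Var}_{T/2}[f]\ge1-\delta$.

For small $\varepsilon$, (27) gives $C\ge2\varepsilon^2(1-2\delta)$ and $\sup_\nu\bar J(\nu)\le2\varepsilon^2(1+\delta)$. By (23),
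$$G\ge\frac{1-2\delta}{1+\delta}\,\Gamma(\theta).$$

*Step 4 (Part 3):* Add a small, distant step: $\tilde f(v)=f(v)+\delta\,\mathbf 1\{v\ge M\}$, with $M>T$. Both summands are non-decreasing, so $\mathrm{Var}_{T/2}[\tilde f]\ge1-\delta$. Moreover,
$$\mathcal E_\nu(\tilde f)=\mathcal E_\nu(f)+\delta^2M\pi_\nu(M).$$
As $M\to\infty$, the last term tends to zero uniformly in $\nu\le M/2$, and tends to infinity at $\nu=M$. Also, $\mathrm{Var}_\nu[f]\to0$ uniformly in $\nu\ge M/4$, and $\tilde f$ is bounded independently of $M$.

Taking first $M$ large and then $\varepsilon$ small, the channel built from $\tilde f$ satisfies
$$\begin{aligned}&C\ge2\varepsilon^2(1-2\delta),&&J(M)>\Gamma(\theta)C/\delta,\\&\bar J(\nu)\le2\varepsilon^2(1+2\delta)\ \text{ for }\nu\le M/2,\qquad&&I(\nu)\le4\varepsilon^2\delta^2\ \text{ for }\nu\ge M/4.\end{aligned}\tag{28}$$
The conditions (18) then hold with
$$(\nu_1,c_1)=\Big(\nu^*,\frac{(1+\delta)(1-\theta)}C\Big),\qquad(\nu_2,c_2)=\Big(M,\frac{\delta(1-\theta)}C\Big).$$
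Hence $G\le1+2\delta$.

In a balanced matrix, either every $\nu_i\le M/2$ or every $\nu_i\ge M/4$. We apply (23) in the first case and (22) in the second, and obtain
$$G_{\rm bal}\ge\min\Big\{\frac{1-2\delta}{1+2\delta}\,\Gamma(\theta),\ \frac{1-2\delta}{2\delta^2}\Big\}.$$
Taking $\delta$ small completes the proof. ∎

**Remark 5.** The target in [1, Eq. (6)] is the threshold
$$\min_\nu\max_{1\le\ell\le k}\frac{\ell\log(p/\ell)}{I_\ell},$$
with $I_\ell$ as in Section III. That paper proves versions in which the minimum and maximum are exchanged, or in which $\nu$ is time-shared. The channel of Step 4 shows that some such change is necessary.

For $\nu\le M/2$, we have $kI_1\le\bar J(\nu)+o(1)$, because $D(W_{v+1}\|W_v)\le d(v)$. For $\nu>M/2$, we have $I_k\le4\varepsilon^2\delta^2+o(1)$. By (28), the min–max threshold is therefore at least $(1-O(\delta))\,n_0/(1-\theta)$ for small $\delta$. Yet any $n\ge(1+3\delta)n_0$ suffices for recovery.

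## VI. Conclusion

For channels that depend on the number of defectives in a test, the mutual information converse can be loose by the factor $(1+\sqrt\theta)/(1-\sqrt\theta)$ and by no more. The upper bound needs only an i.i.d. matrix. The worst case is approached by very noisy channels whose response grows like $\sqrt v$.

We have not determined $G(W,\theta)$ for each individual channel, and our decoder is maximum likelihood, with no claim of efficiency. We have also kept the channel fixed as $p$ grows. Extending Theorem 2 to channels that vary with $k$, as allowed in [1] and [11], would seem to require a binomial counterpart of Theorem 1, and we leave this open.

## Appendix

### A. Proof of (12)

The hypothesis is equivalent to $(2-\gamma)(2+\beta)\ge4$, and it implies $\gamma\le\beta$. Moving $\mu$ toward the interval with endpoints $1$ and $\lambda$ decreases each of $\phi_s(\mu)$, $B_1(\mu,\lambda)$ and $B_s(\mu,\lambda)$. We may therefore assume that $\mu$ lies in this interval. The case $\lambda=1$ is trivial.

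*The case $\lambda<1$.* On $(0,1]$ we have $\phi_r''\ge1$, so $B_1$ and $B_s$ are both at least $\frac12(\mu-\lambda)^2$. Bounding $\phi_s(\mu)$ from below by the tangent at $\lambda$ and minimizing over $\mu$ gives
$$\phi_s(\mu)+\frac1\gamma\min\{B_1,B_s\}\ge\phi_s(\lambda)-\frac\gamma2\phi_s'(\lambda)^2.$$
The function $2\phi_s(u)-u\phi_s'(u)^2$ vanishes at $u=1$ and has derivative $(1-2s)\phi_s'(u)^2\le0$. Hence $\lambda\phi_s'(\lambda)^2\le2\phi_s(\lambda)$, and
$$R\ge\big(1+h(\lambda-1)+h(\beta-\gamma)\big)\phi_s(\lambda)\ge\big(1+h(\lambda-1)\big)\phi_s(\lambda).$$

On the other hand, $\phi_r(\lambda)=\int_\lambda^1(u-\lambda)u^{r-2}du$. Thus $\phi_1(\lambda)/\phi_s(\lambda)=\mathbb E[U^{1-s}]$, where $U$ has density proportional to $(u-\lambda)u^{s-2}$ on $[\lambda,1]$. Since $u^{s-2}$ is decreasing, $\mathbb E[U]$ is at most the mean $\frac{\lambda+2}3$ of the density proportional to $u-\lambda$. Using $u^{1-s}\le1+(1-s)(u-1)$, we get $\phi_1(\lambda)\le(1+h(\lambda-1))\phi_s(\lambda)\le R$.

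*The case $\lambda>1$.* Now $B_r(\mu,\lambda)=\int_\mu^\lambda(u-\mu)u^{r-2}du$ with $\mu\ge1$, so $B_1\ge B_s$. Let $w=\lambda^{1/4}$. We prove below that
$$\sqrt{\phi_s(\lambda)}\le\sqrt{\phi_s(\mu)}+w\sqrt{B_s(\mu,\lambda)},\tag{29}$$
$$\phi_1(\lambda)\le\big(1+4h(w-1)\big)\phi_s(\lambda).\tag{30}$$
By (29), the Cauchy–Schwarz inequality, and $a^2/b\ge2a-b$,
$$\lambda\Big(\phi_s(\mu)+\frac{B_s}\gamma\Big)\ge\frac{w^4}{1+\gamma w^2}\,\phi_s(\lambda)\ge\big((2-\gamma)w^2-1\big)\phi_s(\lambda).$$
Therefore $R\ge\big(1+h[(2-\gamma)w^2+(2+\beta)-4]\big)\phi_s(\lambda)$. The hypothesis and the AM–GM inequality give $(2-\gamma)w^2+(2+\beta)\ge4w$. Combining this with (30) yields $R\ge\phi_1(\lambda)$.

*Proof of (29).* Since $s\ge\frac12$, there is a positive measure $\sigma$ on $[1,\infty)$ with $\sigma([1,u])=u^{s-1/2}$. Then $\phi_s''(u)=u^{-3/2}\sigma([1,u])$ for $u\ge1$. For $1\le a\le b$,
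$$\int_a^b(b-u)u^{-3/2}du=\frac{2(\sqrt b-\sqrt a)^2}{\sqrt a},\qquad\int_a^b(u-a)u^{-3/2}du=\frac{2(\sqrt b-\sqrt a)^2}{\sqrt b}.$$
By Fubini's theorem, for $b\ge1$,
$$\phi_s(b)=\int\frac2{\sqrt a}\big([\sqrt b-\sqrt a]^+\big)^2\sigma(da).$$
In the same way, using $u-\mu\ge u-\max\{a,\mu\}$,
$$B_s(\mu,\lambda)\ge\int\frac2{\sqrt\lambda}\Big(\big[\sqrt\lambda-\sqrt{\max\{a,\mu\}}\big]^+\Big)^2\sigma(da).$$
Finally, we have the decomposition
$$[\sqrt\lambda-\sqrt a]^+=[\sqrt\mu-\sqrt a]^++\big[\sqrt\lambda-\sqrt{\max\{a,\mu\}}\big]^+.$$
Minkowski's inequality for the measure $2a^{-1/2}\sigma(da)$, together with $a^{-1/2}\le1$, gives (29).

*Proof of (30).* First let $s=\frac12$, so that the claim is $\phi_1(\lambda)\le\frac{1+2w}3\phi_{1/2}(\lambda)$. The difference of the two sides, divided by $w^4$, is
$$\tfrac23(1+2w)(1-w^{-2})^2-4\log w+1-w^{-4}.$$
It vanishes at $w=1$ and has derivative $\frac43(1-w^{-2})(1-w^{-1})^3\ge0$, which settles this case.

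For general $s$, write $\phi_r(\lambda)=\int_0^{\log\lambda}(\lambda-e^z)e^{(r-1)z}dz$, and let $Z$ have density proportional to the integrand. Then
$$\frac{\partial^2}{\partial r^2}\frac1{\phi_r(\lambda)}=\frac{2(\mathbb E[Z])^2-\mathbb E[Z^2]}{\phi_r(\lambda)}.$$
The density of $Z$ is log-concave, and hence so is its tail function. This implies $\mathbb P[Z>a+b]\le\mathbb P[Z>a]\,\mathbb P[Z>b]$ for $a,b\ge0$. Integrating over $a$ and $b$ gives $\mathbb E[Z^2]\le2(\mathbb E[Z])^2$, so $1/\phi_r(\lambda)$ is convex in $r$. Interpolating between $r=\frac12$ and $r=1$, we obtain
$$\frac{\phi_1(\lambda)}{\phi_s(\lambda)}\le(2s-1)+2(1-s)\frac{1+2w}3=1+4h(w-1).$$

### B. Proof of (16)

Let $Q$ be the output law under $\pi_\nu$, and discard any symbols with $Q(y)=0$. Let $q=1-e^{-\nu}$, and let $Q_+$ be the output law given $V\ge1$. Differentiating $I$ and using convexity of relative entropy gives
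$$\nu I'(\nu)=\sum_v\pi_\nu(v)(v-\nu)D(W_v\|Q)\ge(1-\nu)q\,D(Q_+\|Q)-\nu(1-q)D(W_0\|Q).$$
Write $\chi^2=\sum_y(Q_+(y)-Q(y))^2/Q(y)$. Since $Q=(1-q)W_0+qQ_+$, bounding relative entropy by the $\chi^2$-divergence gives
$$D(W_0\|Q)\le\frac{q^2}{(1-q)^2}\,\chi^2.$$
We also have $Q_+/Q\le1/q$. The standard bound $\phi_1(1+u)\ge\frac{u^2}{2(1+u/3)}$ for $u\ge-1$ then gives
$$D(Q_+\|Q)\ge\frac{3q}{2(1+2q)}\,\chi^2.$$
It thus suffices that $3(1-\nu)(1-q)\ge2\nu(1+2q)$. For $q\le\nu\le\frac13$, the left side is at least $\frac43$ and the right side is at most $\frac{10}9$.

### C. Proof of (20)

We may assume that $Z$ is not identically zero. With $r=\frac1{1+\rho}$, let $m=\mathbb E[Z^r]\le1$ and $\varphi(\rho)=m^{1/r}\le m$. Let $\tilde{\mathbb P}$ have density $Z^r/m$ with respect to $\mathbb P$. Direct differentiation gives
$$(\log\varphi)'=-D(\tilde{\mathbb P}\|\mathbb P)\in[\log m,0],\qquad(\log\varphi)''=r^3\,\mathrm{Var}_{\tilde{\mathbb P}}[\log Z].$$
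In particular, $\varphi(0)=\mathbb E[Z]$ and $\varphi'(0)=-\mathrm{Ent}[Z]$. Since $r\ge\frac12$,
$$\varphi''\le m\log^2m+\mathbb E[Z^r\log^2Z]\le\frac4{e^2}+\frac{16}{e^2}<3.$$
Taylor's theorem now gives (20).
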